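# The Price of Self-Enforcement in Large Two-Period Linear Programming Games with Risk-Averse Players

Claude

*Autonomous unpublished manuscript*

**Abstract**

Risk-averse players who cannot sign binding contracts are often unable to implement an efficient joint plan. Toriello and Uhan (2017) asked how much efficiency they must give up to obtain a stable one. We answer this question asymptotically for two-period linear programming games with complete recourse. The $n$ players share a non-neutral Lipschitz spectral risk measure and have finitely supported, full-dimensional, conditionally i.i.d. demands. For almost all demand probabilities, the least risk per player converges to the value of an explicit program in which one player insures the others within a band defined by two dual prices. With independent demands and almost all data, the loss is of order $n$, asymptotic to $\beta\sqrt{n\ln n}$, or exponentially small. Neither the case nor the constant $\beta$ depends on the risk measure. For newsvendors with independent demands, the optimal safety stock is asymptotically $\sqrt{\ln n}$ standard deviations of total demand, whatever the costs. If the newsvendors are identical and their demands and salvage value are positive, exactly one of them owns a non-vanishing share of the stock. We also give conditions under which the weak sequential core is non-empty, and an example in which it is empty for all large $n$.

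**Keywords:** cooperative game, stochastic linear program, risk measure, sequential core, inventory pooling

## 1 Introduction

Retailers who pool their inventory can benefit in two ways: they need less safety stock, and they can insure each other against their own demand. The second benefit is fragile. Once demand is known, a lucky retailer would rather take his stock and leave than subsidize an unlucky one.

Toriello and Uhan (2017) studied this conflict in *dynamic linear programming games*. They showed that an allocation in the *strong sequential core* must minimize the players' total risk, and that this requirement is easily incompatible with stability. Their results leave open what the players should do instead. They closed by asking how suboptimal a solution must be to admit a stable allocation, which games are more amenable to cooperation, and whether the *weak sequential core* behaves better.

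We study these questions for two-period games with many players. Our analysis rests on a feature of their model: the players choose who *owns* the stock. Suppose that one retailer owns all of it and that there is enough to go around. A retailer with demand $d$ who leaves must pay the backlog cost $bd$. If the owner expels him, the released units only fetch the salvage value $vd$. Every charge between these amounts is stable, so the owner can sell insurance, possibly at a flat fee. In a stockout, however, a released unit is worth $b$, and the insurance of all retailers collapses at once. The group must therefore make stockouts much rarer than it would under binding contracts. We show that a version of this arrangement is asymptotically optimal for general linear technologies, and we compute its cost.

### 1.1 Previous Related Work

Owen (1975) showed that dual prices give core allocations in linear production games, and that replication shrinks the core to these allocations, in the spirit of Debreu and Scarf (1963). Chen and Zhang (2009) and Xu and Veinott (2013) extended the dual construction to risk-neutral stochastic games. With binding contracts, risk pooling games among risk-averse players also have non-empty cores (Csóka et al. 2009, Blier-Wong and Lauzier 2026). Without such contracts, the strong sequential core is often empty (Predtetchinski et al. 2002, Toriello and Uhan 2017).

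The weak sequential core admits only credible deviations (Kranich et al. 2005, Predtetchinski et al. 2006). In a model with exogenous second-period games, Habis and Herings (2011) proved that it is non-empty when those games are convex, and Németh and Pintér (2017) gave a balancedness characterization; see Grabisch and Lorenzini (2026) for a survey. Our second-period games are generally not convex, and they depend on first-period decisions. Genicot and Ray (2003) and Armstrong (2026) study coalitionally stable insurance in large groups, but not the ownership of productive stock.

Several of the underlying economic ideas are classical. Large traders can sustain non-competitive core allocations (Shitovitz 1973), as can the boss in a big boss game (Muto et al. 1988). Ownership determines the outside options of coalitions (Hart and Moore 1990). Entrepreneurs insure workers (Kihlstrom and Laffont 1979), and market power can substitute for commitment (Petersen and Rajan 1995). Distorting investment to move future prices can improve risk sharing (Greenwald and Stiglitz 1986). To our knowledge, the formulas and rates below are new.

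### 1.2 Our Contributions

Call a plan *self-enforcing* if no coalition wants to leave after demand is revealed. Let $g_n$ be the least total risk of such a plan, and let $f_n$ be the least total risk under binding contracts. Under the assumptions of Section 2, we prove the following.

1. For almost all demand probabilities, $g_n/n$ converges to the value of a *two-price program* whose size does not depend on $n$ (Theorem 5). The lower bound covers every division of ownership and every payment rule.

2. For independent demands and almost all data, $g_n-f_n$ is $\Theta(n)$, or $(\beta+o(1))\sqrt{n\ln n}$, or exponentially small. We give the criterion for each case and a formula for $\beta$ (Theorem 8).

3. In the second case, all but $o(n)$ players can form a group whose weak sequential core is non-empty. In the third, all players can do so for large $n$, provided the distortion is strongly concave and the optimal prices are not all zero (Theorem 10).

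4. For newsvendors with independent demands, who may be of finitely many types, the square-root law for pooled safety stock (Eppen 1979) acquires a universal factor $\sqrt{\ln n}$ (Theorem 12). We also give conditions that force a single large owner, and show that the weak sequential core can be empty.

Section 2 sets up the model. Section 3 proves the limit theorem, and Section 4 treats independent demands. Section 5 applies the results to newsvendor games, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Risk Measures

Let $\psi:[0,1]\to[0,1]$ be a concave Lipschitz *distortion* with $\psi(0)=0$ and $\psi(1)=1$, other than the identity. Put $\varphi(u):=\psi(u)-u$. The players evaluate a random cost $X$ by the *spectral risk measure*

$$\rho(X):=\mathbb E X+\delta(X),\qquad \delta(X):=\int_{-\infty}^{\infty}\varphi(\mathbb P(X>t))\,dt .$$

Conditional value-at-risk is one example. We call $\delta$ the *premium*. We use four properties.

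(R1) $\rho$ is coherent, depends only on the law of $X$, and satisfies $\rho(X)\ge\rho(\mathbb E[X\mid Y])$ for every $Y$.

(R2) $|\rho(X)-\rho(Y)|\le C\,\mathbb E|X-Y|$ for a constant $C$.

(R3) For fixed $X$, both $\rho(X)$ and $\delta(X)$ are concave in the underlying probability measure.

(R4) $\delta(X)\ge 2\varphi(1/2)\,\mathbb E|X-\operatorname{med}X|$, where $\varphi(1/2)>0$ and $\operatorname{med}X$ is a median.

Property (R1) is standard (Föllmer and Schied 2016, Chapter 4). Properties (R2) and (R3) hold because $\varphi$ is Lipschitz and concave. Property (R4) follows from $\varphi(u)\ge2\varphi(1/2)\min\{u,1-u\}$.

### 2.2 Two-Period Linear Programming Games

We use the model of Toriello and Uhan (2017) with two periods and a common technology. In the first period, each player $i\in N:=\{1,\dots,n\}$ takes ownership of a stock vector $s_i\in\mathbb R^\ell_{\ge0}$, bought at unit costs $c$. In the second period his demand $d_i\in\mathbb R^m$ is revealed, and his net requirement is $z_i:=d_i-Bs_i$. A coalition $U$ acting alone then pays $\Phi(\sum_{i\in U}z_i)$, where

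$$\Phi(z):=\min\{qw: Aw=z,\ w\ge0\}=\max_{\lambda\in\Lambda}\lambda z,\qquad \Lambda:=\{\lambda:\lambda A\le q\}.$$

We assume the following throughout.

(G1) Complete recourse: $\Lambda$ is non-empty and bounded.

(G2) No speculation: $cx+\Phi(-Bx)>0$ for every non-zero $x\ge0$.

(G3) There is a common shock $\omega$ with finitely many values. Given $\omega$, the demands are independent copies of a vector $d$ with law $p^\omega$ and mean $\mu^\omega$. Its support $\mathcal D^\omega$ is finite and affinely spans $\mathbb R^m$.

**Notation.** We write $z(U):=\sum_{i\in U}z_i$, and similarly for other quantities. We put $Z:=z(N)$. The vertex set of $\Lambda$ is $\mathcal V$, and $\Lambda(z)$ is the set of optimal prices at $z$. For $\lambda\in\mathcal V$, the cone $K(\lambda):=\{z:\lambda\in\Lambda(z)\}$ has a non-empty interior, on which $\Lambda(z)=\{\lambda\}$. We use $|\cdot|$ for the 1-norm. The positive constants $C$ and $\eta$ do not depend on $n$ and may change from line to line.

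## 3 Self-Enforcing Plans

**Definition 1.** A *plan* consists of stocks $s_i$, first-period payments $\chi_i^0$ that sum to $c\,s(N)$, and scenario-dependent second-period payments $\chi_i$ that sum to $\Phi(Z)$. Player $i$'s risk is $\chi_i^0+\rho(\chi_i)$. The plan is *self-enforcing* if, in every scenario,

$$\chi(U)\le\Phi(z(U))\quad\text{for all }U\subseteq N. \tag{1}$$

Condition (1) is the stability condition of the strong sequential core at every node except the root. The total risk of a plan is

$$c\,s(N)+\sum_{i\in N}\rho(\chi_i)=c\,s(N)+\mathbb E\Phi(Z)+\sum_{i\in N}\delta(\chi_i). \tag{2}$$

We denote its minimum over all plans by $f_n$, and its minimum over self-enforcing plans by $g_n$. The strong sequential core is empty unless $g_n=f_n$ (Toriello and Uhan 2017, Theorem 2).

Owen's payments $\chi_i=\lambda z_i$, with $\lambda\in\Lambda(Z)$, are always self-enforcing. Hence $g_n\le Cn$. Applying (1) to $\{i\}$ and $N\setminus\{i\}$ gives

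$$\Phi(Z)-\Phi(Z-z_i)\le\chi_i\le\Phi(z_i),\qquad\text{so}\qquad|\chi_i|\le C(1+|s_i|). \tag{3}$$

By (G2), the total risk is at least $\eta|s(N)|-Cn$. Therefore $g_n$ is attained, and plans with total risk $O(n)$ have $|s(N)|=O(n)$.

Subadditivity gives $f_n=\min_{x\ge0}\{ncx+\rho(\Phi(d(N)-nBx))\}$. By (R1), Jensen's inequality and (R2),

$$n\gamma_0\le f_n\le n\gamma_0+O(\sqrt n),\qquad \gamma_0:=\min_{x\ge0}\ cx+\rho\big(\Phi(\mu^\omega-Bx)\big). \tag{4}$$

### 3.1 The Two-Price Program

**Lemma 2.** *Fix a scenario, and let $\lambda\in\Lambda(Z)$ and $\nu\in\Lambda$. If $\chi(N)=\Phi(Z)$ and $\lambda z_i\le\chi_i\le\nu z_i$ for all $i\ne1$, then (1) holds.*

*Proof.* If $1\notin U$, then $\chi(U)\le\nu z(U)\le\Phi(z(U))$. If $1\in U$, then $\chi(U)=\lambda Z-\chi(N\setminus U)\le\lambda z(U)\le\Phi(z(U))$. □

This suggests the following program. The variable $x$ is the stock per player, $y$ is the stock owned by each player other than player 1, and $\tau$ is the tariff that these players pay.

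$$\begin{aligned}
\gamma:=\min_{x,y,\lambda,\nu,\tau}\quad & cx+\rho\big(\tau(\omega,d)\big)+\rho\big(\Phi(\mu^\omega-Bx)-\mathbb E[\tau(\omega,d)\mid\omega]\big) &&\text{(5a)}\\
\text{s.t.}\quad & \lambda^\omega\in\mathcal V\cap\Lambda(\mu^\omega-Bx)\quad\text{for all }\omega, &&\text{(5b)}\\
& \lambda^\omega(e-By)\le\tau(\omega,e)\le\nu^\omega(e-By)\quad\text{for all }\omega,\ e\in\mathcal D^\omega, &&\text{(5c)}\\
& 0\le y\le x,\qquad \nu^\omega\in\Lambda\quad\text{for all }\omega. &&\text{(5d)}
\end{aligned}$$

The program is feasible, as we may take $\nu=\lambda$, and by (G2) its minimum is attained. Call a feasible solution *non-degenerate* if $\Lambda(\mu^\omega-Bx)=\{\lambda^\omega\}$ for every $\omega$. Call the game *regular* if the infimum over non-degenerate solutions is also $\gamma$.

**Lemma 3.** *Let $x,y,\nu,\tau$ satisfy (5d) and the upper bounds in (5c). Put $s_i=y$ for $i\ne1$ and $s_1=nx-(n-1)y$. Let $G$ be the event that some $\lambda\in\Lambda(Z)$ satisfies $\lambda(e-By)\le\tau(\omega,e)$ for all $e\in\mathcal D^\omega$. Then some self-enforcing plan with these stocks has total risk at most*

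$$ncx+(n-1)\rho\big(\tau(\omega,d)\big)+\rho\Big(\Phi(Z)-\sum_{i\ne1}\tau(\omega,d_i)\Big)+Cn\,\mathbb P(G^c),$$

*where $C$ does not depend on $x$.*

*Proof.* Charge each $i\ne1$ the amount $\tau(\omega,d_i)$ on $G$, and Owen's payment otherwise. Player 1 pays the remainder. By Lemma 2 the plan is self-enforcing. On $G^c$, the payments differ from those under the tariff by at most $Cn$ in total. Now apply (R2). □

### 3.2 Limits of Self-Enforcing Plans

We now show that every sequence of self-enforcing plans produces solutions of (5). Consider such plans for infinitely many $n$, with $|s(N)|=O(n)$. Divide the players into small and large owners,

$$M:=\{i:|s_i|\le n^{1/8}\},\qquad L:=N\setminus M .$$

Then $L$ has $o(n)$ members. Pass to a subsequence on which $s(N)/n\to x$ and $s(M)/n\to y$, so that $0\le y\le x$. For $\lambda\in\mathcal V$, define the disjoint events

$$R(\lambda):=\{(\lambda-\lambda')Z\ge n^{1/4}\text{ for all }\lambda'\in\mathcal V\setminus\{\lambda\}\}.$$

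The next lemma allows $R(\lambda)$ to be rare, which will matter in Section 4.

**Lemma 4.** *Fix $\omega$ and $\lambda\in\mathcal V$ with $\mathbb P(R(\lambda)\mid\omega)\ge1/n$ for all large $n$. Let $\hat{\mathbb P}$ and $\hat{\mathbb E}$ denote conditioning on $\omega$ and $R(\lambda)$, and let $\mathbb E^\omega$ denote conditioning on $\omega$ alone. Along a further subsequence,*

$$\tau_n(e):=\frac1n\sum_{i\in M}\hat{\mathbb E}[\chi_i\mid d_i=e]\ \to\ \tau(e)\quad\text{for all }e\in\mathcal D^\omega,$$

*and the following hold.*

*(a) $\hat{\mathbb P}(d_i=e)$ does not depend on $i$ and tends to $p^\omega(e)$. Moreover, $\lambda\in\Lambda(\mu^\omega-Bx)$ and*

$$\hat{\mathbb E}\chi(L)/n\to\tau_0:=\Phi(\mu^\omega-Bx)-\mathbb E^\omega\tau(d).$$

*(b) Suppose sets $L'\subseteq L$ satisfy $s(L')/n\to x'$ and $\hat{\mathbb E}\chi(L')/n\to\tau'$. Then for every $\alpha:\mathcal D^\omega\to[0,1]$,*

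$$\tau'+\mathbb E^\omega[\alpha(d)\tau(d)]\le\Phi\big(\mathbb E^\omega[\alpha(d)(d-By)]-Bx'\big). \tag{6}$$

*(c) Some $\nu\in\Lambda$ satisfies $\lambda(e-By)\le\tau(e)\le\nu(e-By)$ for all $e\in\mathcal D^\omega$.*

*(d) If $\max_i|s_i|=o(n)$, then $\tau(e)=\nu(e-By)$ and $\tau_0=-\nu B(x-y)$ for some $\nu\in\Lambda(\mu^\omega-Bx)$.*

*Proof.* (a) Consider the uniformly bounded averages

$$\frac1n\sum_{i\in N}\mathbf 1\{d_i=e\}\qquad\text{and}\qquad\frac1n\sum_{i\in M}\mathbf 1\{d_i=e\}\,z_i. \tag{7}$$

Given $\omega$, their means tend to $p^\omega(e)$ and $p^\omega(e)(e-By)$, and their summands are independent and $O(n^{1/8})$. By Hoeffding's inequality, they deviate from their means by more than $n^{-1/4}$ with probability at most $C\exp(-\eta n^{1/4})$. Conditioning on $R(\lambda)$ multiplies probabilities by at most $n$. So the averages converge to these limits in mean under $\hat{\mathbb P}$.

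In particular, $Z/n\to\mu^\omega-Bx$ in mean. Since $Z\in K(\lambda)$ on $R(\lambda)$, the limit lies in $K(\lambda)$. The event $R(\lambda)$ depends on the demands only through their sum, so they remain exchangeable under $\hat{\mathbb P}$. Hence $\hat{\mathbb P}(d_i=e)$ is the mean of the first average in (7). By (3), $\tau_n$ is bounded and has a convergent subsequence. The last claim follows from $\chi(L)=\Phi(Z)-\chi(M)$.

(b) Fix a scenario. Form a random coalition $U$ from $L'$ by adding each $i\in M$ independently with probability $\alpha(d_i)$. The expected distance of $z(U)$ from its mean is at most $C(\sum_{i\in M}|z_i|^2)^{1/2}=O(n^{5/8})$. Since $\Phi$ is Lipschitz, averaging (1) gives

$$\chi(L')+\sum_{i\in M}\alpha(d_i)\chi_i\le\Phi\Big(z(L')+\sum_{i\in M}\alpha(d_i)z_i\Big)+O(n^{5/8}).$$

Apply $\hat{\mathbb E}$, divide by $n$, and use the limits of (7) together with $d(L')=o(n)$.

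(c) On $R(\lambda)$ and for large $n$, the price $\lambda$ is optimal at $Z$ and at $Z-z_i$ for every $i\in M$. Then (3) gives $\chi_i\ge\lambda z_i$, and averaging proves the lower bound. For the upper bound, (6) with $L'=\varnothing$ reads

$$\max_\alpha\ \min_{\nu\in\Lambda}\ \mathbb E^\omega\big[\alpha(d)\big(\tau(d)-\nu(d-By)\big)\big]\le0.$$

By the minimax theorem, a single $\nu$ works for all $\alpha$. Take $\alpha$ to be the indicator of $e$.

(d) By (3), $\sum_{i\in L}(|s_i|^2+|\hat{\mathbb E}\chi_i|^2)=o(n^2)$. Fix $\alpha_0\in[0,1]$ and sample each member of $L$ independently with probability $\alpha_0$. Chebyshev's inequality yields sets $L'$ with $x'=\alpha_0(x-y)$ and $\tau'=\alpha_0\tau_0$. Applying the minimax theorem to (6), now over $(\alpha_0,\alpha)$, gives $\nu\in\Lambda$ with

$$\tau(e)\le\nu(e-By)\ \text{ for all }e,\qquad \tau_0\le-\nu B(x-y).$$

Averaging the first inequalities and adding the last gives $\Phi(\mu^\omega-Bx)\le\nu(\mu^\omega-Bx)$. So $\nu$ is optimal, and all these inequalities are tight. □

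We can now prove the main result of this section.

**Theorem 5.** *Assume (G1)–(G3).*

*(a) $\liminf g_n/n\ge\gamma$.*

*(b) If the game is regular, then $g_n/n\to\gamma$, and this limit is achieved by plans as in Lemma 3. With the supports and all other data fixed, the game is regular for almost every choice of the probabilities $p^\omega$.*

*(c) For self-enforcing plans with $\max_i|s_i|=o(n)$, the lower limit of the total risk per player is at least the one-price value*

$$\gamma_1:=\min\big\{cx+\rho\big(\nu^\omega(d-Bx)\big):x\ge0,\ \nu^\omega\in\Lambda(\mu^\omega-Bx)\text{ for all }\omega\big\}.$$

*Proof.* (a) Take any sequence of self-enforcing plans. Pass to a subsequence that attains the lower limit of the total risk per player, which we may assume finite. We may also assume that $s(N)/n$, $s(M)/n$ and all the probabilities $\mathbb P(R(\lambda)\mid\omega)$ converge.

If no event $R(\lambda)$ occurs, then $|(\lambda-\lambda')Z|<n^{1/4}$ for two distinct vertices. By (G3), $(\lambda-\lambda')d$ has positive variance given $\omega$. The Berry–Esseen theorem therefore bounds the probability of this event by $O(n^{-1/4})$.

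For a profile $\boldsymbol\lambda=(\lambda^\omega)$ of vertices, put $w_n(\boldsymbol\lambda):=\prod_\omega\mathbb P(R(\lambda^\omega)\mid\omega)$. The limits of these weights sum to one. Keep only the profiles with a positive limit. Define $\mathbb P^{\boldsymbol\lambda}$ by drawing $\omega$ from its original law, and then drawing the demands conditionally on $\omega$ and $R(\lambda^\omega)$. Let $\rho^{\boldsymbol\lambda}$ be the risk measure under this law.

Then $\mathbb P$ is the sum of $\sum_{\boldsymbol\lambda}w_n(\boldsymbol\lambda)\mathbb P^{\boldsymbol\lambda}$ and a non-negative measure of mass $o(1)$. Under any law on the scenarios, $\sum_i\rho(\chi_i)\ge\min\Phi(Z)\ge-Cn$. Hence (R3) gives

$$\frac1n\sum_{i\in N}\rho(\chi_i)\ge\sum_{\boldsymbol\lambda}w_n(\boldsymbol\lambda)\,\frac1n\sum_{i\in N}\rho^{\boldsymbol\lambda}(\chi_i)-o(1). \tag{8}$$

Fix a profile and apply Lemma 4 to each pair $(\omega,\lambda^\omega)$. This gives a feasible solution $(x,y,\boldsymbol\lambda,\nu,\tau)$ of (5). Under $\mathbb P^{\boldsymbol\lambda}$, all pairs $(\omega,d_i)$ have the same law. By (R1) we may replace each $\chi_i$ by its conditional expectation given $(\omega,d_i)$, evaluate all these functions at $(\omega,d_1)$, and use subadditivity. This gives

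$$\frac1n\sum_{i\in M}\rho^{\boldsymbol\lambda}(\chi_i)\ge\rho^{\boldsymbol\lambda}\big(\tau_n(\omega,d_1)\big)\to\rho\big(\tau(\omega,d)\big).$$

For the large owners, (R1) and Lemma 4(a) give

$$\frac1n\sum_{i\in L}\rho^{\boldsymbol\lambda}(\chi_i)\ge\rho\Big(\frac1n\mathbb E^{\boldsymbol\lambda}[\chi(L)\mid\omega]\Big)\to\rho\big(\Phi(\mu^\omega-Bx)-\mathbb E[\tau(\omega,d)\mid\omega]\big).$$

By (8), the limiting risk per player is at least a weighted average of the objective values of these feasible solutions. This proves (a).

(c) By Lemma 4(d), each of these objective values has the form

$$cx+\rho\big(\nu^\omega(d-By)\big)+\rho\big(-\nu^\omega B(x-y)\big),\qquad\nu^\omega\in\Lambda(\mu^\omega-Bx).$$

By subadditivity it is at least $\gamma_1$.

(b) Apply Lemma 3 to a non-degenerate solution. By the law of large numbers, $\mathbb P(G^c)\to0$. By (R2), the bound divided by $n$ tends to the objective value (5a). This proves convergence for regular games.

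For the last claim we use the following fact. If $K$ is a convex cone with non-empty interior and $S$ is any set, then the boundary of $S+\operatorname{int}K$ has measure zero. Indeed, every line with direction in $\operatorname{int}K$ meets this boundary at most once.

Fix a profile $\boldsymbol\lambda$ and put $K:=\prod_\omega K(\lambda^\omega)$. The set of $(x,y,\nu,\tau)$ satisfying (5c) and (5d) does not depend on the probabilities. For each $O$ in a countable base of its topology, let

$$S_O:=\{(Bx,\dots,Bx):(x,y,\nu,\tau)\in O\}+\operatorname{int}K.$$

If $O$ contains a feasible solution, then $(\mu^\omega)$ lies in the closure of $S_O$. If $(\mu^\omega)\in S_O$, then $O$ contains a non-degenerate solution. So when $(\mu^\omega)$ avoids countably many null boundaries, the non-degenerate solutions are dense in the feasible set, and the game is regular. By (G3), the means are a full-rank affine function of the probabilities, so the exceptional probabilities also form a null set. □

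In a regular game, self-enforcement thus costs $\gamma-\gamma_0$ per player in the limit. If also $\gamma<\gamma_1$, optimal plans must give a non-vanishing share of the stock to some player, although all players are identical.

## 4 Independent Demands and the Weak Sequential Core

In this section there is no common shock, and we drop $\omega$. Let $\Sigma$ be the covariance matrix of $d$, and put $\|\xi\|:=(\xi^\top\Sigma^{-1}\xi)^{1/2}$. Now $\gamma_0$ is the minimum over $x\ge0$ of

$$F(x):=cx+\Phi(\mu-Bx).$$

### 4.1 The Three Rates

The largest flat fee allowed by the upper bounds in (5c) is

$$a(y):=\max_{\nu\in\Lambda}\ \min_{e\in\mathcal D}\ \nu(e-By).$$

We say that $y$ *insures* the price $\lambda$ if $\lambda(e-By)\le a(y)$ for all $e\in\mathcal D$. This notion involves neither the probabilities nor the risk measure.

Let $x^*$ minimize $F$, and put $z^*:=\mu-Bx^*$ and $\mathcal V^*:=\mathcal V\cap\Lambda(z^*)$. For $0\le y\le x^*$, let $\mathcal I(y)$ be the set of prices in $\mathcal V^*$ that $y$ insures.

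**Assumption 6.**

(a) The minimizer $x^*$ is unique.

(b) For each $\lambda\in\mathcal V^*$ there is $x\ge0$ with $\Lambda(\mu-Bx)=\{\lambda\}$.

(c) For each $0\le y\le x^*$ there are $\theta<1$ and $0\le y'\le\theta x^*$ with $\mathcal I(y')\supseteq\mathcal I(y)$.

**Lemma 7.** *For fixed $B$, $\Lambda$ and $\mathcal D$, Assumption 6 holds for almost all $(c,p)$ satisfying (G2).*

*Proof.* The exceptional sets are semi-algebraic, so we may use Fubini's theorem. The value $\gamma_0$ is concave in $c$, and every minimizer is a supergradient. Hence (a) holds wherever $\gamma_0$ is differentiable in $c$. Condition (b) can fail only if $\mu$ lies on the boundary of some set $B\mathbb R^\ell_{\ge0}+\operatorname{int}K(\lambda)$, which is null.

Condition (c) is trivial if $x^*=0$. Otherwise, fix $c$, a non-empty support $J$ and a set $\mathcal I\subseteq\mathcal V$. Consider the means $\mu$ for which $x^*$ is unique with support $J$, some $y\le x^*$ insures all of $\mathcal I$, and no $y\le\theta x^*$ with $\theta<1$ does. By complementary slackness, replacing $\mu$ by $\mu+tB\mathbf 1_J$ with $t>0$ makes $x^*+t\mathbf 1_J$ optimal. Since $x^*\le\theta(x^*+t\mathbf 1_J)$ for some $\theta<1$, the two means cannot both belong to this set. So the set is null. □

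Call $u$ a *feasible direction* if $u_j\ge0$ whenever $x^*_j=0$. The directional derivative of $F$ at $x^*$ is $F'(u):=cu+\max_{\lambda\in\mathcal V^*}(-\lambda Bu)$. Define

$$\beta:=\inf\Big\{F'(u):\ u\text{ feasible},\ 0\le y\le x^*,\ \ \mathcal I(y)\cap\operatorname*{arg\,max}_{\lambda\in\mathcal V^*}\lambda(\xi-Bu)\ne\varnothing\text{ whenever }\|\xi\|\le1\Big\}. \tag{9}$$

Thus $\beta$ is the least marginal cost of adjusting the stock so that an insured price remains optimal over an ellipsoid of demand fluctuations.

**Theorem 8.** *Suppose that demands are independent and that (G1)–(G3) and Assumption 6 hold.*

*(i) If $\mathcal I(y)=\varnothing$ for all $0\le y\le x^*$, then $g_n-f_n=\Theta(n)$.*

*(ii) If some $\mathcal I(y)$ is non-empty but none equals $\mathcal V^*$, then $0<\beta<\infty$ and*

$$g_n-f_n=(\beta+o(1))\sqrt{n\ln n}.$$

*(iii) If some $\mathcal I(y)$ equals $\mathcal V^*$, then $g_n-f_n\le C\exp(-\eta n)$.*

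*Proof.* Since $F$ is polyhedral with a unique minimizer,

$$F(x)-\gamma_0\ge\eta|x-x^*|\ \text{ for }x\ge0,\qquad F'(u)\ge\eta|u|\ \text{ for feasible }u. \tag{10}$$

For $x\ge y$, Lemma 3 with the flat fee $\tau\equiv a(y)$ gives

$$g_n\le ncx+\rho\big(\Phi(d(N)-nBx)\big)+Cn\,\mathbb P\big(\Lambda(Z)\cap\mathcal I(y)=\varnothing\big). \tag{11}$$

(i) The objective (5a) now equals $F(x)+\delta(\tau(d))$. If $\gamma=\gamma_0$, an optimal solution has $x=x^*$ and, by (R4), a constant tariff. Then (5c) gives $\lambda\in\mathcal I(y)$, a contradiction. So $\gamma>\gamma_0$, and the claim follows from Theorem 5(a), (4) and $g_n\le Cn$.

(iii) Choose $y\le\theta x^*$ with $\theta<1$ and $\mathcal I(y)=\mathcal V^*$. Let $x_n$ attain $f_n$. Since $F(x_n)\le f_n/n$, (4) and (10) give $x_n\to x^*$. So $x_n\ge y$ for large $n$. When $Z/n$ is close enough to $z^*$, all optimal vertices lie in $\mathcal V^*$. Apply (11) with $x=x_n$, and bound the probability by Hoeffding's inequality.

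(ii) We first bound $\beta$. Take $\lambda\in\mathcal I(y)$, and take $x$ as in Assumption 6(b). Then $u=t(x-x^*)$ is feasible in (9) for large $t$, so $\beta<\infty$. On the other hand, each $\lambda\in\mathcal V^*$ is the unique maximizer of $\lambda\xi$ for some $\|\xi\|\le1$. It remains the unique maximizer of $\lambda(\xi-Bu)$ for small $u$. No $\mathcal I(y)$ equals $\mathcal V^*$, so the feasible $u$ in (9) are bounded away from zero. By (10), $\beta>0$.

Put $\epsilon_n:=\sqrt{(\ln n)/n}$ and $\xi_n:=(d(N)-n\mu)/\sqrt{n\ln n}$. The moderate deviation principle (Dembo and Zeitouni 1998, Theorem 3.7.1) gives, for each $r>0$, each $\xi$ and each open set $O\ni\xi$,

$$\mathbb P(\|\xi_n\|\ge r)\le n^{-r^2/2+o(1)},\qquad \mathbb P(\xi_n\in O)\ge n^{-\|\xi\|^2/2-o(1)}. \tag{12}$$

*Upper bound.* Let $(u,y)$ be feasible in (9). By Assumption 6(c), we may take $y\le\theta x^*$ with $\theta<1$. Fix $r>1$ and use the stock $x=x^*+r\epsilon_nu$, which is at least $y$ for large $n$. Then

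$$Z/n=z^*+r\epsilon_n(\xi_n/r-Bu).$$

So for large $n$, the set $\Lambda(Z)$ meets $\mathcal I(y)$ whenever $\|\xi_n\|\le r$. By (12), the last term of (11) is $o(\sqrt n)$. Using (R2), we obtain

$$g_n\le nF(x)+O(\sqrt n)=n\gamma_0+rF'(u)\sqrt{n\ln n}+O(\sqrt n).$$

Letting $r\downarrow1$ and $F'(u)\downarrow\beta$ gives $g_n\le n\gamma_0+(\beta+o(1))\sqrt{n\ln n}$.

*Lower bound.* Take optimal self-enforcing plans, and write $s(N)/n=x^*+\epsilon_nu_n$. By (2), Jensen's inequality and the convexity of $F$,

$$g_n-n\gamma_0\ge F'(u_n)\sqrt{n\ln n}+\sum_{i\in N}\delta(\chi_i). \tag{13}$$

The upper bound, (10) and (R4) show that $u_n$ is bounded and that

$$\sum_{i\in N}\mathbb E|\chi_i-\operatorname{med}\chi_i|=O(\sqrt{n\ln n}). \tag{14}$$

Consider any subsequence on which $u_n\to u$ and $s(M)/n\to y$. By (13) and (4), it suffices to show that $(u,y)$ is feasible in (9). Clearly $u$ is a feasible direction and $0\le y\le x^*$.

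Let $\|\xi\|<1$, and suppose that $\lambda$ is the unique maximizer of $\lambda(\xi-Bu)$ over $\mathcal V^*$. For a small neighborhood $O$ of $\xi$ and large $n$, the event $\xi_n\in O$ implies $R(\lambda)$. By (12), Lemma 4 applies. Moreover, (12) and (14) give

$$\sum_{i\in N}\hat{\mathbb E}|\chi_i-\operatorname{med}\chi_i|\le n^{\|\xi\|^2/2+o(1)}\sqrt{n\ln n}=o(n),$$

where the medians are still those under $\mathbb P$. Since $\hat{\mathbb P}(d_i=e)$ is bounded away from zero, $\tau_n(e)-\frac1n\sum_{i\in M}\operatorname{med}\chi_i\to0$ for every $e$. So the limit tariff $\tau$ is constant, and Lemma 4(c) gives $\lambda\in\mathcal I(y)$.

Such points $\xi$ are dense in the unit ellipsoid. The set of $\xi$ at which the maximum in (9) is attained in $\mathcal I(y)$ is closed, so it contains the whole ellipsoid. □

For risk-neutral players, $g_n=f_n$. In case (ii), an arbitrarily slight aversion to risk therefore causes the same asymptotic loss as a severe one.

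### 4.2 Implications for the Weak Sequential Core

We define the weak sequential core by its usual two-period characterization (Predtetchinski et al. 2006, Habis and Herings 2011). It consists of the self-enforcing plans such that no coalition has a self-enforcing plan of its own that strictly lowers the risk of each member.

**Lemma 9.** *The weak sequential core of the $n$-player game is non-empty if and only if $g_n/n\le g_k/k$ for all $k\le n$.*

*Proof.* First-period payments transfer risk one for one. So a coalition of size $k$ can improve on a plan exactly when its members' risks sum to more than $g_k$. If no coalition can, averaging over the coalitions of size $k$ gives $kg_n/n\le g_k$. Conversely, take an optimal self-enforcing plan and choose first-period payments that give each player risk $g_n/n$. □

**Theorem 10.** *Assume the hypotheses of Theorem 8.*

*(a) In case (ii), there are $k_n\le n$ with $k_n/n\to1$ such that the $k_n$-player game has a non-empty weak sequential core.*

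*(b) In case (iii), suppose that $\psi$ is strongly concave and $\mathcal V^*\ne\{0\}$. Then the weak sequential core is non-empty for all large $n$.*

*Proof.* Let $\bar d_k$ be the average of the first $k$ demands.

(a) In case (ii), $\mathcal V^*$ has at least two elements. By (G3), Jensen's inequality $\mathbb E\Phi(\bar d_k-Bx^*)\ge\Phi(z^*)$ is then strict. Also $F(x)>\gamma_0$ for $x\ne x^*$. Hence $g_k\ge f_k>k\gamma_0$ for every $k$.

Let $k_n$ minimize $g_k/k$ over $k\le n$. By Lemma 9, the $k_n$-player game has a non-empty weak sequential core. The positive numbers $g_k/k-\gamma_0$ are asymptotic to $\beta\sqrt{(\ln k)/k}$. So $k_n\to\infty$ and $(\ln k_n)/k_n\le(1+o(1))(\ln n)/n$, which forces $k_n/n\to1$.

(b) Let $x$ attain $f_{n-1}$, and put $X:=\Phi(\bar d_{n-1}-Bx)$. Let $T$ be the empirical distribution of $d_1,\dots,d_n$. By exchangeability and convexity,

$$\bar X:=\mathbb E[X\mid T]\ge\Phi(\bar d_n-Bx).$$

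By (R1), $f_n/n$ is therefore non-increasing. We show that it decreases by more than an exponentially small amount.

For some $\eta>0$, the function $\psi(u)-2\eta u(1-u)$ is a concave distortion. So $\rho(X)$ is a spectral risk measure of $X$ plus $\eta\,\mathbb E|X-X'|$, where primes denote an independent copy. Applying (R1) to the first part and conditional Jensen to the second gives, for every $t$,

$$\frac{f_{n-1}}{n-1}-\frac{f_n}{n}\ge\eta\big(\mathbb E|X-X'|-\mathbb E|\bar X-\bar X'|\big)\ge\eta\,\mathbb E\big[|X-X'|\,\mathbf 1\{T=T'=t\}\big]. \tag{15}$$

Choose a non-zero $\lambda\in\mathcal V^*$, a vector $w\in\operatorname{int}K(\lambda)$, and positive $r_n\to0$ with $|x-x^*|+1/n=o(r_n)$. By (G3), there are empirical distributions $t_n\to p$ with mean $\mu+r_nw+O(1/n)$. Stirling's formula gives $\mathbb P(T=t_n)=\exp(-o(n))$.

Given $T=t_n$, we have $\bar d_{n-1}-Bx=z^*+r_n(w+o(1))\in K(\lambda)$. So $X$ equals a constant minus $\lambda d_n/(n-1)$, where $d_n$ has law $t_n$. Since $\lambda d$ is not constant, (15) is at least $\exp(-o(n))$. By Theorem 8(iii), for large $n$ and all $k<n$,

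$$\frac{g_n}{n}\le\frac{f_{n-1}}{n-1}\le\frac{f_k}{k}\le\frac{g_k}{k}.$$

Now apply Lemma 9. □

## 5 Application to Newsvendor Games

In a newsvendor game, $z_i=d_i-s_i$ is a scalar and $\Phi(z)=\max\{vz,bz\}$. The salvage value $v$, ordering cost $c$ and backlog cost $b$ satisfy $0\le v<c<b$. Here we can find the second-order term in all cases, and the retailers need not be identical.

We assume that demands are independent, non-negative, non-constant and finitely supported. Each retailer's demand law and distortion come from a fixed finite list. Let $\mu_i:=\mathbb Ed_i$, let $\sigma_N$ be the standard deviation of total demand, and define

$$\kappa_i:=\int_0^\infty\min\big\{\varphi_i(\mathbb P(vd_i>t)),\ \varphi_i(\mathbb P(bd_i>t))\big\}\,dt\ \le\ v\,\delta_i(d_i). \tag{16}$$

**Lemma 11.** *If $vd_i\le X\le bd_i$, then $\delta_i(X)\ge\kappa_i$. Equality holds for a tariff of the form $\tau_i(d_i)=\min\{bd_i,\max\{vd_i,a_i\}\}$.*

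*Proof.* The probability $\mathbb P(X>t)$ lies between $q_-(t):=\mathbb P(vd_i>t)$ and $q_+(t):=\mathbb P(bd_i>t)$. Concavity of $\varphi_i$ gives the bound.

Both $q_-$ and $q_+$ are non-increasing, and the chord slopes of a concave function do not decrease when the chord moves left. So once $\varphi_i(q_+(t))>\varphi_i(q_-(t))$, the weak inequality holds for all larger $t$. Let $a_i$ be the infimum of such $t$, or $\infty$ if there is none. Then $\mathbb P(\tau_i>t)$ equals $q_+(t)$ for $t<a_i$ and $q_-(t)$ for $t>a_i$. It therefore attains the minimum in (16) for almost every $t$. □

**Theorem 12.** *In the newsvendor games above,*

$$g_n=\sum_{i\in N}(c\mu_i+\kappa_i)+(1+o(1))\,(c-v)\,\sigma_N\sqrt{\ln n},$$

*and every sequence of optimal self-enforcing plans orders*

$$s(N)=\mu(N)+(1+o(1))\,\sigma_N\sqrt{\ln n}.$$

*Proof.* Let $\Delta:=s(N)-\mu(N)$. We have $\sigma_N=\Theta(\sqrt n)$. Kolmogorov's exponential bounds for sums of bounded independent variables (Petrov 1975, Chapter X) give, for each $r>0$,

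$$\mathbb P\big(d(N)-\mu(N)>r\sigma_N\sqrt{\ln n}\big)=n^{-r^2/2+o(1)}. \tag{17}$$

For the upper bound, let retailer 1 own all the stock, with $\Delta=r\sigma_N\sqrt{\ln n}$ and $r>1$. Charge the others $\tau_i(d_i)$ if $Z\le0$, and $bd_i$ otherwise. By Lemma 2 this plan is self-enforcing. By (17) and (R2), the change of charges on $\{Z>0\}$ alters the total risk by $o(\sqrt n)$. Also by (R2), retailer 1's premium is $O(\sqrt n)$. Since $\mathbb E\Phi(Z)=-v\Delta+O(\sqrt n)$, (2) gives

$$g_n\le\sum_{i\in N}(c\mu_i+\kappa_i)+r(c-v)\sigma_N\sqrt{\ln n}+O(\sqrt n). \tag{18}$$

For the lower bound, take an optimal self-enforcing plan, and let $D$ bound all individual demands. Fix $i$. The variable $Z-z_i$ is independent of $d_i$, and we distinguish three events according to its value.

- If $Z-z_i\le0$, then (3) gives $vd_i\le\chi_i+vs_i\le bd_i$. By Lemma 11, the conditional premium is at least $\kappa_i$.
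- If $Z-z_i>s_i+D$, then $Z>D$, and (3) gives $\chi_j\ge bz_j$ for every $j$. The payments sum to $bZ$, so equality holds. The conditional premium is $b\,\delta_i(d_i)$, which is at least $\kappa_i+\eta$ by (16). This event contains $\{Z>2D\}$.
- The remaining event has probability at most $C(1+s_i)/\sqrt n$, by the Berry–Esseen theorem.

By (R3), $\delta_i(\chi_i)\ge\kappa_i+\eta\,\mathbb P(Z>2D)-C(1+s_i)/\sqrt n$. Sum over $i$, and use $s(N)=O(n)$ and $\mathbb E\Phi(Z)\ge\Phi(-\Delta)$. This gives

$$g_n\ge\sum_{i\in N}(c\mu_i+\kappa_i)+(c-v)\max\{\Delta,0\}+\eta n\,\mathbb P(Z>2D)-O(\sqrt n). \tag{19}$$

Suppose that $\Delta\le r'\sigma_N\sqrt{\ln n}$ infinitely often, for some $0<r'<1$. By (17), the stockout term in (19) is then at least $n^{1-r'^2/2-o(1)}$, which contradicts (18). So $\Delta\ge(1-o(1))\sigma_N\sqrt{\ln n}$. Comparing (18) with (19) and letting $r\downarrow1$ proves both claims. □

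Under binding contracts, the total risk is $c\mu(N)+O(\sqrt n)$ and the safety stock is $O(\sqrt n)$. Without them, the safety factor grows as $\sqrt{\ln n}$, and to leading order it is independent of the critical ratio.

**Corollary 13.** *Suppose the retailers are identical, with smallest demand $d_{\min}$ and largest demand $d_{\max}$.*

*(a) The loss per player $(g_n-f_n)/n$ tends to zero if and only if $vd_{\max}\le bd_{\min}$. In that case, all but $o(n)$ retailers can form a group with a non-empty weak sequential core.*

*(b) If $v>0$ and $d_{\min}>0$, then in every sequence of optimal self-enforcing plans the largest holding is $\Theta(n)$ and the second largest is $o(n)$.*

*Proof.* (a) The integrand in (16) is positive exactly when $bd_{\min}\le t<vd_{\max}$. This proves the first claim. When the condition holds, $x^*=\mu$, $\mathcal V^*=\{v,b\}$, and $y=0$ insures $v$. No $y\le\mu$ insures $b$, because $a(y)\le\Phi(d_{\min}-y)<b(d_{\max}-y)$. So Assumption 6 holds, and Theorem 10(a) applies.

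(b) For $t$ slightly above $vd_{\min}$, the integrand in (16) vanishes, while $\varphi(\mathbb P(vd>t))>0$. Hence $\kappa<v\,\delta(d)$.

By Theorem 12, $s(N)/n\to\mu$ and $\mathbb P(R(v))\to1$. Within any subsequence, Lemma 4 gives limits $y$ and $\tau$. The proof of Theorem 5(a), which now has a single profile, shows that

$$c\mu+\delta(\tau(d))\le\lim g_n/n=c\mu+\kappa .$$

So $\tau(e)$ is not of the form $\nu(e-y)$ with $\nu\ge v$. By Lemma 4(d), the largest holding cannot be $o(n)$ along any subsequence.

Now suppose that two retailers hold at least $\eta n$ each along a subsequence. Split $L$ into sets $L'$ and $L''$ that separate them. Pass to limits $x',x''>0$ and $\tau',\tau''$ as in Lemma 4(b). Then $x'+x''=\mu-y$ and $\tau'+\tau''+\mathbb E\tau(d)=0$. For any $\alpha$ with $\mathbb E[\alpha(d)(d-y)]=x'$, inequality (6) gives

$$\tau'+\mathbb E[\alpha(d)\tau(d)]\le0,\qquad\tau''+\mathbb E[(1-\alpha(d))\tau(d)]\le0.$$

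The left sides sum to zero, so both vanish. Thus the linear function $\mathbb E[\alpha(d)\tau(d)]$ is constant on a hyperplane section of the cube $[0,1]^{\mathcal D}$. This section contains the interior point $\alpha\equiv x'/(\mu-y)$. It follows that $\tau(e)=\nu(e-y)$ for some scalar $\nu$. Lemma 4(c) and $\mu>y$ give $\nu\ge v$, a contradiction. □

The weak sequential core need not be non-empty, even for identical retailers.

**Example 14** (Empty weak sequential core)**.** Let $v=1$, $c=1.001$, $b=2$ and $\varphi(u)=u(1-u)$. Demand is $0$, $1$ or $2$ with probabilities $1/2$, $1/4$ and $1/4$. Since $\varphi$ increases on $[0,1/2]$, we have $\kappa=\delta(d)=7/16$. By Theorem 12, $g_n/n\to3c/4+7/16$.

Now take two retailers, with $s_1=4$ and $s_2=0$. Retailer 2 pays $d_2$, except that he pays $2$ when $(d_1,d_2)=(2,1)$. By Lemma 2 this plan is self-enforcing. The two premiums sum to $2\varphi(1/2)+\varphi(3/16)+\varphi(5/16)=111/128$. Hence

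$$g_2-2\Big(\frac{3c}4+\frac7{16}\Big)\le\frac52(c-1)-\frac1{128}<0.$$

By Lemma 9, the weak sequential core is empty for all large $n$. Scaling $\varphi$ and $c-1$ by the same small factor gives such examples arbitrarily close to risk neutrality.

Adding a second class of customers can make cooperation much easier.

**Example 15** (Two customer classes)**.** Each retailer has independent demands $d'\in\{1,2\}$ and $d''\in\{0,1\}$, both non-constant. Their backlog costs are $b'\ge3b$ and $b$, respectively. Put $d=(d',d'+d'')$ and $B=(1,1)^\top$. Then $\Lambda$ has vertices $(0,v)$, $(0,b)$ and $(b'-b,b)$.

We have $x^*=\mathbb E[d'+d'']$, and $\mathcal V^*$ consists of the first two vertices. The stock $y=0$ insures both, because

$$b(d'+d'')\le3b\le b'd'+bd''.$$

So Assumption 6 holds, and the game is in case (iii) of Theorem 8. A single owner who charges a flat fee loses only an exponentially small amount. If $\psi$ is strongly concave, the weak sequential core is non-empty for all large $n$.

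## 6 Conclusions

We quantified the tradeoff between stability and efficiency in large two-period linear programming games. A single owner can insure the other players within the gap between what resources are worth inside the group and what they cost outside it. With independent demands, the loss depends on whether this gap accommodates a flat fee at none, some or all of the optimal vertex prices.

Several questions remain. Our results cover two periods. Over longer horizons, the prospect of future insurance can also deter defection, and the analogue of (5) is unknown. The general theorems assume identical players and a Lipschitz distortion. Finally, in case (ii) we have shown only that all but a vanishing fraction of the players can form a group with a non-empty weak sequential core. We do not know whether all of them can.

## References

J. Armstrong. An ergodic theorem for multi-period mutual insurance. arXiv:2608.14256, 2026.

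C. Blier-Wong and J.-G. Lauzier. Designing entry-monotone risk-sharing pools. arXiv:2606.00972, 2026.

X. Chen and J. Zhang. A stochastic programming duality approach to inventory centralization games. *Operations Research*, 57:840–851, 2009.

P. Csóka, P.J.-J. Herings, and L.Á. Kóczy. Stable allocations of risk. *Games and Economic Behavior*, 67:266–276, 2009.

G. Debreu and H. Scarf. A limit theorem on the core of an economy. *International Economic Review*, 4:235–246, 1963.

A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, second edition, 1998.

G.D. Eppen. Effects of centralization on expected costs in a multi-location newsboy problem. *Management Science*, 25:498–501, 1979.

H. Föllmer and A. Schied. *Stochastic Finance: An Introduction in Discrete Time*. De Gruyter, fourth edition, 2016.

G. Genicot and D. Ray. Group formation in risk-sharing arrangements. *Review of Economic Studies*, 70:87–113, 2003.

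M. Grabisch and S. Lorenzini. Cooperative games with uncertainty: a survey. arXiv:2603.00211, 2026.

B.C. Greenwald and J.E. Stiglitz. Externalities in economies with imperfect information and incomplete markets. *Quarterly Journal of Economics*, 101:229–264, 1986.

H. Habis and P.J.-J. Herings. Transferable utility games with uncertainty. *Journal of Economic Theory*, 146:2126–2139, 2011.

O. Hart and J. Moore. Property rights and the nature of the firm. *Journal of Political Economy*, 98:1119–1158, 1990.

R.E. Kihlstrom and J.-J. Laffont. A general equilibrium entrepreneurial theory of firm formation based on risk aversion. *Journal of Political Economy*, 87:719–748, 1979.

L. Kranich, A. Perea, and H. Peters. Core concepts for dynamic TU games. *International Game Theory Review*, 7:43–61, 2005.

S. Muto, M. Nakayama, J. Potters, and S. Tijs. On big boss games. *Economic Studies Quarterly*, 39:303–321, 1988.

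T. Németh and M. Pintér. The non-emptiness of the weak sequential core of a transferable utility game with uncertainty. *Journal of Mathematical Economics*, 69:1–6, 2017.

G. Owen. On the core of linear production games. *Mathematical Programming*, 9:358–370, 1975.

M.A. Petersen and R.G. Rajan. The effect of credit market competition on lending relationships. *Quarterly Journal of Economics*, 110:407–443, 1995.

V.V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.

A. Predtetchinski, P.J.-J. Herings, and H. Peters. The strong sequential core for two-period economies. *Journal of Mathematical Economics*, 38:465–482, 2002.

A. Predtetchinski, P.J.-J. Herings, and A. Perea. The weak sequential core for two-period economies. *International Journal of Game Theory*, 34:55–65, 2006.

B. Shitovitz. Oligopoly in markets with a continuum of traders. *Econometrica*, 41:467–501, 1973.

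A. Toriello and N.A. Uhan. Dynamic linear programming games with risk-averse players. *Mathematical Programming*, 163:25–56, 2017.

N. Xu and A.F. Veinott. Sequential stochastic core of a cooperative stochastic programming game. *Operations Research Letters*, 41:430–435, 2013.
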